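\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PM}{\mathcal{M}_1}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\dL}{d_{\mathrm{L}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Rates at Which Bootstrap\\ Approximations Can Be Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

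\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a weakly continuous operator on the probability measures on a
compact metric space. Suppose that $r_n$ times the distance between the
plug-in estimator and its target has a limit law other than $\delta_0$ at a
distribution $P$. Suppose also that its law has an approximation, by the
bootstrap or any other method, which is qualitatively robust at $P$ and
pointwise consistent near $P$. We determine the possible rates $r_n$ for
Euclidean targets. In $\R$ they are exactly the sequences
$r_n\sim c\sqrt n$. In $\R^d$, $2\le d<\infty$, they are exactly the
sequences $r_n\sim\sqrt n/\ell_n$ with $\ell_n$ nondecreasing and slowly
varying. In an infinite-dimensional Hilbert space, Efron's bootstrap can be
robust and consistent at every regularly varying rate with index in
$(0,1/2)$.
\end{abstract}

\section{Introduction}

A confidence ball around an estimator $S(P_n)$ is built from the distribution
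of the distance between $S(P_n)$ and $S(P)$. This distribution is unknown and
is commonly approximated by the bootstrap \cite{Efron}. One would like the
approximation to change little when $P$ is slightly perturbed.

Christmann, Salibi\'an-Barrera and Van Aelst \cite{CSV}, extending
\cite{CuevasRomo}, proved that the bootstrap distribution of $S(P_n)$ is
qualitatively robust whenever the sample space is compact and $S$ is
continuous. The values of $S$ may lie in any complete separable metric space,
and its dimension plays no role. Their theorem has since been carried over to
pairwise learning \cite{ChristmannZhou} and to dependent data
\cite{Strohriegl}. These results concern the estimator without rescaling,
whose law collapses to a point. The radius of a confidence ball is visible
only after the error has been multiplied by a rate $r_n$.

We ask at which rates stability can survive this rescaling. The answer depends
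on the dimension of the target, and it separates three cases: the line, the
Euclidean spaces of dimension at least two, and infinite-dimensional Hilbert
space. For example, for a continuous operator with a nonzero limit law, a
robust and locally consistent approximation at the rate $\sqrt n/\log n$ is
impossible in $\R$ but possible in $\R^2$. At the rate $n^{1/3}$ it is
impossible in every Euclidean space but possible in Hilbert space. The
negative results hold for all methods of approximation and assume no
differentiability and no moment bounds. The positive results hold for Efron's
bootstrap.

Section 2 states the necessary conditions and compares them with earlier work.
Section 3 states the matching examples. The proofs are in Section 4.

\section{On Necessary Conditions for a Stable Rate}\label{sec:nec}

We write $\PM(A)$ for the Borel probability measures on a separable metric
space $A$. This set carries the bounded Lipschitz metric
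$\dBL(\mu,\mu')=\sup|\int h\,d\mu-\int h\,d\mu'|$, where the supremum is over
all $h$ with $\|h\|_\infty+\mathrm{Lip}(h)\le1$. The space $\R^d$ always
carries the Euclidean norm $|\cdot|$. We write $x_n\sim y_n$ if
$x_n/y_n\to1$. A positive sequence $(x_n)$ is \emph{regularly varying with
index $\alpha$} if $x_{\lfloor tn\rfloor}/x_n\to t^\alpha$ for all $t>0$, and
\emph{slowly varying} if this holds with $\alpha=0$.

\begin{assumption}\label{ass}
Let $\cZ$ be a compact metric space with at least two points, $(\cW,d_\cW)$ a
complete separable metric space, $S:\PM(\cZ)\to\cW$ a continuous operator, and
$(r_n)_{n\in\N}$ a sequence of positive numbers. For $Q\in\PM(\cZ)$, let $Q_n$
be the empirical measure of $n$ independent observations from $Q$, and put
\[
 J_n(Q):=\fL\bigl(r_n\,d_\cW(S(Q_n),S(Q))\bigr)\in\PM([0,\infty)).
\]
\end{assumption}

An \emph{approximation} is a sequence of measurable maps
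$\hat J_n:\cZ^n\to\PM([0,\infty))$. Efron's bootstrap is $\hat J_n=J_n(Q_n)$.
Subsampling, the $m$ out of $n$ bootstrap and smoothed bootstraps are further
examples. An approximation is \emph{consistent at $Q$} if
$\dBL(\hat J_n,J_n(Q))\to0$ in probability under $Q$. As in
\cite{CSV,CuevasRomo}, it is \emph{qualitatively robust at $P$} if for every
$\ve>0$ there are $\delta>0$ and $n_0\in\N$ such that
\[
 \dBL(Q,P)<\delta\quad\Rightarrow\quad
 \sup_{n\ge n_0}\dBL\bigl(\fL_Q(\hat J_n),\fL_P(\hat J_n)\bigr)<\ve .
\]
The rescaled error itself is \emph{qualitatively robust at $P$}, in the
asymptotic version of Hampel's sense \cite{Hampel}, if the same holds with
$J_n(Q)$ and $J_n(P)$ in place of $\fL_Q(\hat J_n)$ and $\fL_P(\hat J_n)$.

\begin{definition}\label{def}
The sequence $(r_n)$ is a \textbf{stable rate} for $S$ at $P$ if $J_n(P)$
converges weakly to a law $\nu\ne\delta_0$ and at least one of the following
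holds.
\begin{enumerate}
\item[(a)] Some approximation is qualitatively robust at $P$ and consistent at
each $Q$ in a neighborhood of $P$.
\item[(b)] The rescaled error is qualitatively robust at $P$.
\end{enumerate}
\end{definition}

Robustness and the limit law are required at the single distribution $P$. The
consistency in (a) is pointwise, and no regularity of $(r_n)$ is assumed. Our
main results are the next theorem and its converse, Theorem \ref{thm:ex}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $(r_n)$ be a stable rate for $S$ at some
$P\in\PM(\cZ)$, with limit law $\nu$.
\begin{enumerate}
\item[(i)] For every $\cW$ we have $r_n=O(\sqrt n)$.
\item[(ii)] If $\cW=\R^d$, then $r_n\sim\sqrt n/\ell_n$ for a nondecreasing,
slowly varying sequence $(\ell_n)$. Moreover, $\nu$ is the law of the norm of
a centered Gaussian vector in $\R^d$.
\item[(iii)] If $\cW=\R$, then $r_n\sim c\sqrt n$ for some $c\in(0,\infty)$.
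\end{enumerate}
\end{theorem}

By a category argument, the theorem has a consequence in which neither
robustness nor resampling appears.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold with $\cW=\R^d$. Suppose that $(r_n)$ is not of
the form in (ii), or that $d=1$ and $(r_n)$ is not of the form in (iii). Then
the set of all $P$ for which $J_n(P)$ converges to a law other than $\delta_0$
is of first category in $\PM(\cZ)$.
\end{corollary}

\begin{remark}
Part (i) is a routine use of the two-point method \cite{DonohoLiu,LeCam}. The
new statements are (ii) and (iii). The closest statistical results known to us
are those of Pfanzagl \cite{Pf99,Pf00}. He gives obstructions to uniform and
locally uniform limit laws for the signed error of real estimators when the
optimal rate is $n^\alpha$ with $\alpha<1/2$. Theorem \ref{thm:main} is
restricted to plug-in estimators and weak neighborhoods. In that setting it
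uses only the law of the distance, covers vector-valued targets and arbitrary
rates, and is exact up to asymptotic equivalence.

Necessary conditions for bootstrap consistency were given in
\cite{Beran,Duembgen,FangSantos}. There the rate is part of the hypotheses,
together with local asymptotic normality or directional differentiability. Our
first reduction, Lemma \ref{lem:open}, combines the principle that robustness
and consistency imply continuity \cite{Cuevas,Hampel} with Baire's theorem,
which Putter and van Zwet \cite{PvZ} used to study the bootstrap. Corollary
\ref{cor} also follows their use of category.
\end{remark}

\section{On Operators Which Attain the Stable Rates}\label{sec:ex}

We now show that the rates in parts (ii) and (iii) of Theorem \ref{thm:main}
cannot be restricted further, and that (ii) fails in infinite dimension. The
examples have much stronger properties than Definition \ref{def} requires.

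\begin{theorem}\label{thm:ex}
Let $\cZ$ be a compact metric space and let $P\in\PM(\cZ)$ not be a Dirac
measure. Assume one of the following.
\begin{enumerate}
\item[(i)] $\cW=\R$ and $r_n\sim c\sqrt n$ with $c\in(0,\infty)$.
\item[(ii)] $\cW=\R^d$ with $d\ge2$, and $r_n\sim\sqrt n/\ell_n$ with
$(\ell_n)$ nondecreasing and slowly varying.
\item[(iii)] $\cW$ is a separable Hilbert space of infinite dimension, and
$(r_n)$ is regularly varying with index $\alpha\in(0,1/2)$.
\end{enumerate}
Then there is a continuous $S:\PM(\cZ)\to\cW$ such that $J_n(P)$ converges to
a law without atoms, both the rescaled error and Efron's bootstrap are
qualitatively robust at every $Q\in\PM(\cZ)$, and
\[
 \sup_{Q\in\PM(\cZ)}\E_Q\,\dBL\bigl(J_n(Q_n),J_n(Q)\bigr)\to0 .
\]
\end{theorem}

\begin{remark}
A simple instance of (iii) takes values in a reproducing kernel Hilbert space.
Let $\cZ=[0,1]$, let $k(x,x')=e^{-|x-x'|}$, and put
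$S(Q)=k(\cdot,\int z\,dQ(z))$. The squared distance between $k(\cdot,x)$ and
$k(\cdot,x')$ is $2-2e^{-|x-x'|}$. By Lemma \ref{lem:curve}, $n^{1/4}$ is
therefore a stable rate at every $P$ which is not a Dirac measure.
\end{remark}

\begin{remark}
All our examples compose a mean with a curve. In (iii) the curve is a helix of
von Neumann and Schoenberg \cite{vNS}. In (ii) it is built by repeated
corrugation, in the spirit of \cite{Kuiper} and of the flat snowflakes in
\cite{DavidToro}.

Theorem \ref{thm:main}(ii) may be viewed as a distributional form, for
Euclidean norms, of the fact that $([0,1],|x-y|^{2\alpha})$ with
$0<\alpha<1/2$ has no isometric embedding in finite dimension; see \cite{LRW}.
Bi-Lipschitz embeddings do exist \cite{Assouad}. Composed with the mean, they
give finite-dimensional estimators whose error has exact order $n^{-\alpha}$
at every non-Dirac distribution on $[0,1]$. So the obstruction cannot be
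detected from the order of the error alone. We do not treat non-Euclidean
norms on $\R^d$, and we do not list all stable rates in infinite dimension.
\end{remark}

\section{Proofs}

\subsection{Proofs of the results in Section \ref{sec:nec}}

We first pass to a Gaussian shift model in $\R^k$ in which the law of the
rescaled error is within $\ve$ of $\nu$. The dimension $k$ may grow without
control as $\ve\to0$, so the later estimates must not depend on $k$. We then
show that $\nu$ cannot have a tail lighter than Gaussian when $\cW=\R^d$.
Otherwise the biases at many different sample sizes would be nearly orthogonal
vectors in $\R^d$. Both (ii) and (iii) are deduced from this tail bound.

Throughout, $\xi$ is a standard Gaussian vector in $\R^k$ and $\bPhi$ is the
standard normal tail function. We use the Gaussian isoperimetric and
Poincar\'e inequalities in the following form.

\begin{theorem}[see \cite{Ledoux}]\label{thm:gauss}
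If $A\subset\R^k$ is a Borel set with $\Pr(\xi\in A)\ge1/2$, then
$\Pr(\mathrm{dist}(\xi,A)>v)\le\bPhi(v)$ for all $v\ge0$. If $h:\R^k\to\R$ is
$K$-Lipschitz and $\Pr(h(\xi)\le t)\ge1/2$, then
$\Pr(h(\xi)>t+Kv)\le\bPhi(v)$. Every $K$-Lipschitz $h$ satisfies
$\mathrm{Var}\,h(\xi)\le K^2$ and $\E|h(\xi)-\E h(\xi)|^4\le CK^4$, with an
absolute constant $C$.
\end{theorem}

The hypotheses of Theorem \ref{thm:main} are in force until its proof is
complete. Put
\[
 a_n:=1/r_n,\qquad \lb_n:=\sqrt n\,a_n,
\]
and, for $u\ge1$,
\[
 q(u):=\min\{t\ge0:\nu((t,\infty))\le\bPhi(u)\},\qquad
 K_u:=\frac{q(u+1)+1}{u},\qquad \tau:=\inf_{u\ge1}K_u .
\]
Let $\dL$ be the L\'evy metric. It metrizes weak convergence, and
$\dL(\mu,\mu')\le\ve$ implies $\mu((t+\ve,\infty))\le\mu'((t,\infty))+\ve$ for
all $t$. Call $u\ge1$ \emph{admissible} for $\ve$ if
$\ve<\bPhi(u)-\bPhi(u+1)$. We always take $\ve>0$ so small that $u=1$ is
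admissible. Then
\begin{equation}\label{median}
 \dL(\mu,\nu)\le\ve\quad\Rightarrow\quad \mu([0,q(1)+1])\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:open}
For every $\ve>0$ there are a nonempty open set $O\subset\PM(\cZ)$ and
$n_0\in\N$ such that $\dL(J_n(Q),\nu)\le\ve$ for all $Q\in O$ and $n\ge n_0$.
\end{lemma}

\begin{proof}
It suffices to prove this with $\dBL$ in place of $\dL$. Under (b) it is
immediate. Under (a), consider $h(\mu):=\dBL(\mu,\nu)$, which has bounded
Lipschitz norm at most $3$. Consistency at $P$ gives $\E_Ph(\hat J_n)\to0$. By
robustness and consistency, there is an open ball around $P$ on which
\[
 \limsup_n h(J_n(Q))=\limsup_n\E_Qh(\hat J_n)\le\ve/2 .
\]
Each $J_n$ is continuous, because $S$ is uniformly continuous and
$Q\mapsto Q^{\otimes n}$ is weakly continuous. Hence the sets
$\{Q:\sup_{n\ge N}h(J_n(Q))\le\ve\}$, $N\in\N$, are closed, and they cover the
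ball. Since $\PM(\cZ)$ is compact, Baire's theorem shows that one of them has
an interior point.
\end{proof}

\begin{lemma}\label{lem:model}
For every small $\ve>0$ there are $k,n_0\in\N$, $\kappa>0$, an open ball
$U\subset\R^k$ centered at $0$, a bounded continuous map $f:\R^k\to\cW$, and
measurable maps $\pi_n:\R^k\to\R^k$ with $|\pi_n(z)-z|\le\kappa/n$ for all
$z$, such that the following holds for $n\ge n_0$. With $f_n:=f\circ\pi_n$,
\begin{equation}\label{law}
 \dL\Bigl(\fL\bigl(r_n\,d_\cW(f_n(x+\xi/\sqrt n),f(x))\bigr),\nu\Bigr)\le\ve,
 \qquad x\in U,
\end{equation}
and, for every admissible $u$,
\begin{equation}\label{lip}
 d_\cW(f(x),f(y))\le K_u\bigl(2u\,a_n+\lb_n|x-y|\bigr),\qquad x,y\in\R^k .
\end{equation}
\end{lemma}

\begin{proof}
Take $O$ from Lemma \ref{lem:open} for $\ve/4$. It contains a measure $Q^0$
whose support has $k+1$ points, for some $k\ge1$. Parametrize the probability
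measures on this support affinely as $Q^x$, where $x$ ranges over a simplex in
$\R^k$ and $x=0$ corresponds to $Q^0$. Under $Q^x$, the parameter of the
empirical measure is the mean of $n$ independent random vertices with mean $x$
and covariance matrix $\Sigma(x)$. We choose the coordinates so that
$\Sigma(0)=I$. Let $\pi_n$ round the first $k$ barycentric coordinates to the
nearest multiples of $1/n$.

By the local de Moivre--Laplace theorem for the multinomial distribution, the
total variation distance between the law of the empirical parameter and that
of $\pi_n(x+\Sigma(x)^{1/2}\xi/\sqrt n)$ tends to $0$. The convergence is
uniform on compact subsets of the open simplex. Choose a closed ball $B$
around $0$ in the open simplex such that, for $x\in B$, we have $Q^x\in O$ and
$N(0,\Sigma(x))$ is within $\ve/4$ of $N(0,I)$ in total variation. Let
$g(x):=S(Q^x)$ on the simplex, and let $g$ be constant outside it. For large
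$n$, \eqref{law} then holds for all $x\in B$, with $g$ in place of $f$ and
$3\ve/4$ in place of $\ve$.

Let $u$ be admissible. For $x\in B$ put
\[
 A_x:=\{z:r_n\,d_\cW(g(\pi_n(z)),g(x))>q(u+1)+1\}.
\]
The mass of $A_x$ under $N(x,I/n)$ is at most $\bPhi(u+1)+\ve<\bPhi(u)$. If
$x,y\in B$ and $|x-y|\le2u/\sqrt n$, the minimum of the densities of
$N(x,I/n)$ and $N(y,I/n)$ has integral at least $2\bPhi(u)$. Hence
$A_x\cup A_y\ne\R^k$. A point outside both sets gives
$d_\cW(g(x),g(y))\le2uK_ua_n$. Any segment $[x,y]\subset B$ can be cut into at
most $1+\sqrt n|x-y|/(2u)$ pieces of length at most $2u/\sqrt n$. This proves
\eqref{lip} for $g$ on $B$.

Finally, let $f$ be the nearest-point projection onto $B$ followed by $g$, and
let $U$ be the open ball with half the radius of $B$. The projection is
$1$-Lipschitz, which gives \eqref{lip}. Also
$\Pr(\pi_n(x+\xi/\sqrt n)\notin B)\to0$ uniformly in $x\in U$, which gives
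\eqref{law}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
If $\lb_n\to0$ along a subsequence, then \eqref{lip} with $u=1$ shows that $f$
is constant. By \eqref{law}, $\dL(\delta_0,\nu)\le\ve$ for every small $\ve$,
which is impossible. Thus $\liminf_n\lb_n>0$.
\end{proof}

From now on $\cW=\R^d$, and we use the objects of Lemma \ref{lem:model}.
\emph{The positive constants $c,C$ may change from line to line and depend
only on $\nu$ and $d$.} In contrast, the meaning of ``$n$ large'' and all
$o(\cdot)$ terms may depend on $\ve$, and hence on $k$.

If $g:\R^k\to\R$ satisfies $|g(x)-g(y)|\le b+K|x-y|$ for all $x,y$, then
\begin{equation}\label{infconv}
 \tilde g(x):=\inf_y\bigl(g(y)+K|x-y|\bigr)
 \quad\text{is $K$-Lipschitz and}\quad g-b\le\tilde g\le g .
\end{equation}
For admissible $u$ and large $n$, \eqref{lip} gives $|f_n-f|\le3uK_ua_n$.
Hence, for every $1$-Lipschitz $h:\R^d\to\R$,
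\begin{equation}\label{near}
 h\circ f_n\ \text{ is uniformly within $5uK_ua_n$ of a
 $K_u\lb_n$-Lipschitz function.}
\end{equation}

Put $\Delta_n(x):=f_n(x+\xi/\sqrt n)-f(x)$. By \eqref{near}, the variable
$|\Delta_n(x)|/a_n$ is within $5K_1$ of a $K_1$-Lipschitz function of $\xi$.
For $x\in U$, its fourth moment is therefore at most $C$, by \eqref{median},
\eqref{law} and Theorem \ref{thm:gauss}. Letting $\ve\to0$ shows that $\nu$
obeys the same bound. Put $s_p:=\int t^p\,d\nu(t)>0$ for $p=1,2$. These two
moments are weakly continuous on the set of laws with fourth moment at most
$C$. So there is $\ve'=\ve'(\ve)>0$, with $\ve'\to0$ as $\ve\to0$, such that
for large $n$ and all $x\in U$,
\begin{equation}\label{mom}
 \E|\Delta_n(x)|^4\le Ca_n^4,\qquad
 \bigl|\E|\Delta_n(x)|^p-s_pa_n^p\bigr|\le\ve'a_n^p\quad(p=1,2).
\end{equation}
We assume from now on that $\ve'\le\min(s_1/8,s_2/2)$.

The next lemma is the central step. Its use of second moments was suggested by
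the theory of uniformly distributed measures \cite{KP}.

\begin{lemma}\label{lem:tau}
If $\cW=\R^d$, then $\tau>0$.
\end{lemma}

\begin{proof}
Suppose that $\tau=0$. Let $X$ be uniform on $U$ and independent of $\xi$, put
$Y_n:=\pi_n(X+\xi/\sqrt n)$, and write $\|\cdot\|$ for the $L^2$ norm. Note
that $\Delta_n(X)=f(Y_n)-f(X)$ and $\Pr(Y_n\notin U)\to0$.

\emph{Step 1: comparison of sample sizes.}
We claim that for large $n$ and all $K$-Lipschitz $g:\R^k\to\R$,
\begin{equation}\label{avg}
 \|g(Y_n)-g(X)\|\le2K/\sqrt n .
\end{equation}
By mollification we may assume that $g$ is smooth. Let $\eta(h)\le1$ be the
largest total variation distance between $\fL(X)$ and $\fL(X+y)$ for
$|y|\le h$. Then $\eta(h)\to0$ as $h\to0$. Conditioning on $\xi$ gives, for
$t\in[0,1]$,
\[
 \E\ip{\nabla g(X+t\xi/\sqrt n)}{\xi}^2
 \le\E|\nabla g(X)|^2+K^2\,\E\bigl[|\xi|^2\eta(|\xi|/\sqrt n)\bigr]
 \le(1+o(1))K^2 .
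\]
Integrating over $t$ and adding the rounding error $K\kappa/n$ proves
\eqref{avg}.

Given $u\ge1$, take $\ve$ so small that $u$ is admissible. Approximate the
coordinates of $f$ by \eqref{infconv}, using \eqref{lip} at the sample size
$m$. Then \eqref{mom} and \eqref{avg} give
\[
 \sqrt{s_2/2}\;a_n\le\|\Delta_n(X)\|
 \le2\sqrt d\,K_u\bigl(ua_m+\lb_m/\sqrt n\bigr).
\]
Thus, for every $u\ge1$ and all $m,n$ above a threshold depending on $u$,
\begin{equation}\label{compare}
 \frac{\lb_n}{\lb_m}\le CK_u\bigl(1+u\sqrt{n/m}\bigr),
 \qquad
 \frac{a_n}{a_m}\le C\bigl(1+\sqrt{m/n}\bigr).
\end{equation}
The second inequality is the case $u=1$ of the first. For large $n$ it shows
that $a_{n+1}\ge ca_n$, and that $a_m\le Ca_n$ for all $m>n$. It also shows
that $m>n$ and $a_m\le\theta a_n$ imply $\sqrt{n/m}\le C\theta$. Since
$\inf_uK_u=0$, the first inequality now gives
\begin{equation}\label{omega}
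 \omega(\theta):=\limsup_{n\to\infty}\,
 \sup\{\lb_n/\lb_m:m>n,\ a_m\le\theta a_n\}\longrightarrow0
 \qquad(\theta\to0).
\end{equation}
The set in the supremum is nonempty. Indeed, $\E|\Delta_n(0)|^2\to0$ because
$f$ is bounded and continuous, so $a_n\to0$ by \eqref{mom}.

\emph{Step 2: bias and variance.}
For $x\in\R^k$ put
\[
 \mu_n(x):=\E f_n(x+\xi/\sqrt n),\qquad b_n(x):=\mu_n(x)-f(x),\qquad
 V_n(x):=\E|\zeta|^2,
\]
where $\zeta:=f_n(x+\xi/\sqrt n)-\mu_n(x)$. Applying \eqref{near} and Theorem
\ref{thm:gauss} to each coordinate gives $\E|\zeta|^4\le Ca_n^4$ for all $x$.
Differentiating the Gaussian density in a unit direction $e$ gives
\[
 \partial_e\mu_n(x)=\sqrt n\,\E[\zeta\ip{\xi}{e}],\qquad
 \partial_eV_n(x)=\sqrt n\,\E[|\zeta|^2\ip{\xi}{e}].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
 \mathrm{Lip}(\mu_n)\le C\lb_n,\qquad \mathrm{Lip}(V_n)\le C\lb_na_n .
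\end{equation}
By \eqref{mom},
\begin{equation}\label{sphere}
 \bigl|\,|b_n(x)|^2+V_n(x)-s_2a_n^2\bigr|\le\ve'a_n^2,\qquad x\in U .
\end{equation}
In particular, $|b_n|\le Ca_n$ on $U$. On all of $\R^k$, \eqref{lip} bounds
$|b_n|/a_n$ by a constant which may depend on $k$ but not on $n$.

\emph{Step 3: the bias is not negligible.}
We show that, for small $\ve$ and large $n$,
\begin{equation}\label{bias}
 \E|b_n(X)|^2\ge ca_n^2 .
\end{equation}
Choose $u$ with $\sqrt d\,K_u\le\sqrt{s_2}/8$, and put
$T:=\lceil25u^2\rceil$. These choices depend only on $\nu$ and $d$. Let $\ve$
be so small that $u$ is admissible and $\ve'\le s_2/(100T)$. Suppose that
$\E|b_n(X)|^2<s_2a_n^2/(32T)$ for arbitrarily large $n$, and consider such
$n$.

Let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$, independent of $X$,
and put $X_j:=X+(\xi_1+\dots+\xi_j)/\sqrt n$. Then
\begin{equation}\label{tele}
 f_n(X_T)-\mu_n(X)=\sum_{j=1}^TD_j+\sum_{j=1}^{T-1}R_j ,
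\end{equation}
where the $D_j:=f_n(X_j)-\mu_n(X_{j-1})$ are martingale differences and
$R_j:=\mu_n(X_j)-f_n(X_j)$. As $n\to\infty$, the law of each $X_j$ tends to
that of $X$ in total variation. So \eqref{sphere} gives
\[
 \E|D_j|^2=\E V_n(X_{j-1})\ge(s_2-2\ve')a_n^2-\E|b_n(X)|^2
 \ge\tfrac{15}{16}s_2a_n^2 .
\]
By \eqref{smooth}, $R_j=b_n(\pi_n(X_j))+o(a_n)$ uniformly. With probability
tending to one, both $X_j$ and $\pi_n(X_j)$ lie in $U$. In that case
\eqref{smooth} and \eqref{sphere} give
$|b_n(\pi_n(X_j))|^2\le|b_n(X_j)|^2+(2\ve'+o(1))a_n^2$. Since $b_n/a_n$ is
bounded, it follows that
\[
 \E|R_j|^2\le\E|b_n(X)|^2+3\ve'a_n^2\le s_2a_n^2/(16T).
\]
Subtract from \eqref{tele} its conditional expectation given $X$. This leaves
$\sum_jD_j$ unchanged and does not increase $\|R_j\|$. Therefore
\[
 \bigl\|f_n(X_T)-\E[f_n(X_T)\mid X]\bigr\|
 \ge\Bigl(\sqrt{\tfrac{15}{16}}-\tfrac14\Bigr)\sqrt{Ts_2}\,a_n
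 >\tfrac12\sqrt{Ts_2}\,a_n .
\]
On the other hand, \eqref{near} and the Poincar\'e inequality, applied to each
coordinate given $X$, bound the left side by
$\sqrt d\,K_u(5u+\sqrt T)a_n\le\frac14\sqrt{Ts_2}\,a_n$. This contradiction
proves \eqref{bias}.

\emph{Step 4: biases at different sample sizes are nearly orthogonal.}
Let $n$ be large and $m>n$. Put $\Delta:=\Delta_m(X)$ and
$H:=\mu_n(Y_m)-\mu_n(X)$, so that $b_n(Y_m)=b_n(X)+H-\Delta$. Expand
$|b_n(Y_m)|^2$ and use \eqref{sphere} at $X$ and at $Y_m$. On the event
$\{Y_m\in U\}$ this gives
\[
 2|\ip{b_n(X)}{\Delta}|\le2|b_n(X)||H|+|H-\Delta|^2
 +|V_n(Y_m)-V_n(X)|+2\ve'a_n^2 .
\]
By \eqref{mom}, \eqref{avg} and \eqref{smooth},
\[
 \|\Delta\|\le Ca_m,\qquad \|H\|\le Ca_n\sqrt{n/m},\qquad
 \|V_n(Y_m)-V_n(X)\|\le Ca_n^2\sqrt{n/m}.
\]
The event $\{Y_m\notin U\}$ contributes at most
$Ca_na_m\Pr(Y_m\notin U)^{1/2}\le\ve'a_n^2$ to $\E|\ip{b_n(X)}{\Delta}|$.
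Since $b_m(X)=\E[\Delta\mid X]$, we conclude that
\begin{equation}\label{orth}
 \frac{\E|\ip{b_n(X)}{b_m(X)}|}{a_na_m}
 \le C\Bigl(\frac{\lb_n}{\lb_m}+\frac{a_m}{a_n}+\ve'\frac{a_n}{a_m}\Bigr).
\end{equation}

\emph{Step 5: counting dimensions.}
Fix $N\in\N$, $\theta\in(0,1)$ and a small $\ve$. Take $n_1$ large, and let
$n_{i+1}$ be the first $m>n_i$ with $a_m\le\theta a_{n_i}$. By Step 1,
$c\theta\le a_{n_{i+1}}/a_{n_i}\le\theta$. The random vectors
$\beta_i:=b_{n_i}(X)/a_{n_i}$, $1\le i\le N$, satisfy $|\beta_i|\le C$ and
$\E|\beta_i|^2\ge c$. By \eqref{omega} and \eqref{orth},
\[
 \E\ip{\beta_i}{\beta_j}^2
 \le C\bigl(\omega(\theta)+\theta+\ve'(c\theta)^{-N}\bigr),\qquad i\ne j .
\]
Their Gram matrix has rank at most $d$, so
$(\sum_i|\beta_i|^2)^2\le d\sum_{i,j}\ip{\beta_i}{\beta_j}^2$. Take
expectations, apply Jensen's inequality on the left, and divide by $N^2$. This
gives
\[
 1\le C\bigl(N^{-1}+\omega(\theta)+\theta+\ve'(c\theta)^{-N}\bigr).
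\]
Letting first $\ve\to0$, then $\theta\to0$, and then $N\to\infty$ yields a
contradiction.
\end{proof}

\begin{lemma}\label{lem:slow}
If $\cW=\R^d$, then $\ell_n:=\inf_{m\ge n}\lb_m$ is positive, nondecreasing
and slowly varying, and $\lb_n\sim\ell_n$.
\end{lemma}

\begin{proof}
Fix $u\ge1$ and $v\ge2$, and take $\ve$ so small that both are admissible. Let
$n$ be large, $m\ge n/2$ and $\rho:=\lb_m/\lb_n$. Then
$a_m/a_n\le\sqrt2\,\rho$. Apply \eqref{infconv} to $g:=|f-f(0)|$, using
\eqref{lip} at the sample size $m$. The function
$h(z):=\tilde g(z/\sqrt n)/a_n$ is $K_u\rho$-Lipschitz, and
\[
 \bigl|\,|\Delta_n(0)|/a_n-h(\xi)\bigr|
 \le K_u\rho\,\bigl(2\sqrt2\,u+\kappa/\sqrt n\bigr)\le4uK_u\rho .
\]
By \eqref{median}, \eqref{law} and Theorem \ref{thm:gauss}, the variable
$|\Delta_n(0)|/a_n$ exceeds $q(1)+1+K_u\rho(8u+v+1)$ with probability at most
$\bPhi(v+1)$. Since $v$ is admissible, \eqref{law} yields
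\[
 q(v)\le q(1)+2+K_u\rho\,(8u+v+1).
\]
Also $q(v)+1=(v-1)K_{v-1}\ge\tau(v-1)$. Consequently
\[
 \liminf_{n\to\infty}\ \inf_{m\ge n/2}\frac{\lb_m}{\lb_n}
 \ge\frac{\tau(v-1)-q(1)-3}{K_u(8u+v+1)} .
\]
Let $v\to\infty$ and then take the supremum over $u$. Because $\tau>0$, the
left side is at least $1$. This gives $\lb_n\sim\ell_n$ and
$\limsup_n\lb_{2n}/\lb_n\le1$. Hence $\ell_{2n}/\ell_n\to1$, which implies
slow variation for a monotone sequence. Positivity follows from part (i) of
the theorem.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $\cW=\R^d$, $x\in U$ and $F_n(z):=(f(x+z/\sqrt n)-f(x))/a_n$. A
subsequence of $(F_n)$ converges locally uniformly to a $K_1$-Lipschitz map
$F$ with $F(0)=0$. For all $z\in\R^k$ and $M\in\N$, the variable
$W:=\sqrt M\,|F(z+\xi/\sqrt M)-F(z)|$ satisfies
\[
 \dL(\fL(W),\nu)\le\ve,\qquad \E W^4\le C,\qquad
 |\E W^p-s_p|\le\ve'\quad(p=1,2).
\]
\end{lemma}

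\begin{proof}
By Lemma \ref{lem:slow}, $a_{Mn}/a_n\to M^{-1/2}$ for each $M$. So \eqref{lip}
at the sample size $Mn$ gives
\[
 |F_n(z)-F_n(z')|\le(1+o(1))K_1\bigl(2/\sqrt M+|z-z'|\bigr),
\]
uniformly in $z,z'$. As $M$ is arbitrary and each $F_n$ is continuous, the
Arzel\`a--Ascoli theorem yields $F$. Along the subsequence,
$|\Delta_{Mn}(x+z/\sqrt n)|/a_{Mn}\to W$ for every value of $\xi$, because
rounding changes the argument of $F_n$ by at most $\kappa/\sqrt n$. The
assertions now follow from \eqref{law}, \eqref{mom}, Fatou's lemma and uniform
integrability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The statement about $(r_n)$ is Lemma \ref{lem:slow}. By Rademacher's theorem,
the map $F$ of Lemma \ref{lem:blow} has a derivative $A$ at some point $z$.
Letting $M\to\infty$ gives $\dL(\fL(|A\xi|),\nu)\le\ve$. The vector $A\xi$ is
centered Gaussian in $\R^d$, and its covariance matrix has norm at most
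$K_1^2$. Let $\ve\to0$ along a sequence for which these matrices converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $d=1$. By Lemma \ref{lem:slow}, $\lb_n$ has a limit in $(0,\infty]$.
Suppose that the limit is infinite. We will show that $\nu$ has bounded
support.

\emph{Step 1: magnifying at a maximum.}
Since $f$ is bounded and continuous, for large $\Gamma$ the function
$f(x)-\Gamma|x|$ attains its maximum over $\R^k$ at a point $x^*\in U$. Then
$f(y)\le f(x^*)+\Gamma|y-x^*|$ for all $y$. Apply Lemma \ref{lem:blow} at
$x^*$. We have $F_n(z)\le\Gamma|z|/\lb_n\to0$. Hence $g:=-F$ is nonnegative
and $K_1$-Lipschitz, with $g(0)=0$.

\emph{Step 2: a quadratic bound where $g$ is small.}
Put $A(z):=\E g(z+\xi)$ and $G(z):=\E g(z+\xi)^2-s_2$. The second moment bound
of Lemma \ref{lem:blow}, with $M=1$, reads
\[
 |G-g\,(2A-g)|\le\ve' .
\]
Suppose that $g(z)\le s_1/4$. Then $\E g(z+\xi)^4\le C$. Since $g\ge0$, also
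\[
 A(z)\ge\E|g(z+\xi)-g(z)|-g(z)\ge5s_1/8 .
\]
So $s_1\le2A(z)-g(z)\le C$. At such points we obtain, for all unit vectors
$e$,
\[
 s_1g(z)-\ve'\le G(z)\le Cg(z)+\ve',\qquad
 |\partial_e^2G(z)|=\bigl|\E[g(z+\xi)^2(\ip{\xi}{e}^2-1)]\bigr|\le C .
\]
If $g(z)\le s_1/8$ and $|h|\le s_1/(8K_1)$, these bounds hold on the whole
segment $[z-h,z+h]$. Thus
\[
 s_1g(z+h)-2\ve'\le G(z+h)+G(z-h)\le2G(z)+C|h|^2,
\]
and therefore
\begin{equation}\label{quad}
 g(z+h)\le C\bigl(g(z)+|h|^2+\ve'\bigr).
\end{equation}

\emph{Step 3: the tail of $\nu$.}
Fix $v\ge1$. Choose $t=M^{-1/2}$, with $M\in\N$, so small that
\[
 t(q(1)+1)\le s_1/8,\qquad tv\le s_1/(8K_1),\qquad tv^2\le1 .
\]
This choice does not depend on $\ve$, so we may take $\ve$ with $\ve'\le t$.
By \eqref{median} and Lemma \ref{lem:blow}, the closed set
$\{z:g(tz)\le t(q(1)+1)\}$ has Gaussian measure at least $1/2$. By
\eqref{quad}, every $z'$ within distance $v$ of this set satisfies
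$g(tz')\le C_0t$, where $C_0$ depends only on $\nu$. Theorem \ref{thm:gauss}
gives $\Pr(g(t\xi)/t>C_0)\le\bPhi(v)$. By Lemma \ref{lem:blow},
\[
 \nu((C_0+1,\infty))\le\bPhi(v)+\ve .
\]
Let $\ve\to0$ and then $v\to\infty$. It follows that $\nu$ has bounded
support. Then $q$ is bounded and $\tau=0$, contrary to Lemma \ref{lem:tau}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $(\nu_i)$ be dense in $\PM([0,\infty))$. The sets
\[
 A_{i,j,N}:=\{Q:\dBL(J_n(Q),\nu_i)\le1/j\text{ for all }n\ge N\},
 \qquad i,j,N\in\N,
\]
are closed, so the union of their boundaries is of first category. Let $P$ lie
outside this union, and let $J_n(P)\to\nu\ne\delta_0$. For each $j$, the
measure $P$ belongs to some $A_{i,j,N}$, and hence to its interior. Thus
condition (b) of Definition \ref{def} holds at $P$, which contradicts Theorem
\ref{thm:main}.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:ex}}

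In each case of Theorem \ref{thm:ex}, $(r_n)$ is regularly varying with an
index $\alpha\in(0,1/2]$. Put $\psi(h):=1/r_{\lfloor h^{-2}\rfloor}$ for
$h\in(0,1]$. We use two standard facts \cite[Thms.~1.5.2 and 1.5.6]{BGT}.
First, $\psi(th)/\psi(h)\to t^{2\alpha}$ as $h\to0$, locally uniformly in
$t>0$. Second, for every $\eta>0$ there is $C_\eta$ with
\begin{equation}\label{potter}
 \psi(th)/\psi(h)\le C_\eta\max(t^{2\alpha-\eta},t^{2\alpha+\eta}),
 \qquad h,\,th\in(0,1].
\end{equation}

\begin{lemma}\label{lem:curve}
Let $\gamma:[0,1]\to\cW$ satisfy
\begin{equation}\label{chord}
 d_\cW(\gamma(x),\gamma(y))/\psi(|x-y|)\to1
 \quad\text{uniformly as }0<|x-y|\to0 .
\end{equation}
Let $\varphi:\cZ\to[0,1]$ be continuous with $\mathrm{Var}_P\,\varphi>0$. Then
$S(Q):=\gamma(\int\varphi\,dQ)$ has the properties stated in Theorem
\ref{thm:ex}.
\end{lemma}

\begin{proof}
By \eqref{chord}, $\gamma$ and $S$ are continuous. Let $\nu_Q$ be the law of
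$|G|^{2\alpha}$ for $G\sim N(0,\mathrm{Var}_Q\,\varphi)$. The map
$Q\mapsto\nu_Q$ is uniformly continuous, and $\nu_P$ has no atoms.

If $\sqrt n|x_n-y_n|\to t\ge0$, then \eqref{chord} and the two facts above
give $r_nd_\cW(\gamma(x_n),\gamma(y_n))\to t^{2\alpha}$. Lindeberg's theorem
and the extended continuous mapping theorem therefore show that
$J_n(Q^{(n)})\to\nu_Q$ whenever $Q^{(n)}\to Q$. By compactness of $\PM(\cZ)$,
\[
 \sup_Q\dBL(J_n(Q),\nu_Q)\to0 .
\]
Hence the rescaled error is qualitatively robust everywhere. Since $\cZ$ is
totally bounded, $\sup_Q\E_Q\dBL(Q_n,Q)\to0$ by \cite[Prop.~12]{DGZ}. It
follows that $\sup_Q\E_Q\dBL(J_n(Q_n),\nu_Q)\to0$. This gives uniform
consistency. It also gives, uniformly in $Q$ and $Q'$,
\[
 \dBL\bigl(\fL(J_n(Q_n)),\fL(J_n(Q'_n))\bigr)\le\dBL(\nu_Q,\nu_{Q'})+o(1),
\]
which proves that the bootstrap is qualitatively robust everywhere.
\end{proof}

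\begin{proof}[Proof of Theorem \ref{thm:ex}]
A function $\varphi$ as in Lemma \ref{lem:curve} exists because the support of
$P$ has at least two points. It remains to construct a curve satisfying
\eqref{chord}.

\emph{Case (i).} Take $\gamma(x):=x/c$.

\emph{Case (ii).} It suffices to work in $\R^2=\mathbb C$. For $j\ge0$ put
$\Lambda_j:=\ell_{16^{\max(j,j_0)}}$, and for $j\ge1$ put
$\delta_j:=1-\Lambda_{j-1}/\Lambda_j$. Then $\delta_j\ge0$ and
$\delta_j\to0$. We fix $j_0$ so large that all $\delta_j\le1/400$. Call the
intervals $[m4^{-j},(m+1)4^{-j}]\subset[0,1]$, with $m$ an integer, the
\emph{$j$-cells}.

We construct continuous functions $\vartheta_j:[0,1]\to\R$ which are affine on
each $j$-cell, and put
\[
 \gamma_j(x):=\Lambda_j\int_0^xe^{\mathrm i\vartheta_j(y)}\,dy .
\]
Let $\sigma_j$ be the largest absolute increment of $\vartheta_j$ over a
$j$-cell. The construction will ensure that $\sigma_j\le1$, and that
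$\gamma_j=\gamma_{j-1}$ at the endpoints of all $(j-1)$-cells. We start with
$\vartheta_0:=0$.

Let $w$ be the odd function on $[-\frac12,\frac12]$ with
$w(t)=\min(t,\frac12-t)$ for $t\ge0$. It vanishes at the endpoints and has
slope $\pm1$ on each quarter. Moreover, $|w|\le1/4$ and $\int w^2=1/48$.
Parametrize a $(j-1)$-cell affinely by $t\in[-\frac12,\frac12]$. On this cell
$\vartheta_{j-1}$ equals a constant plus $st$, with $|s|\le1$. We treat
$s\ge0$. The case $s<0$ follows by complex conjugation, with $-w$ in place of
$w$. By oddness,
\[
 I(\theta):=\int_{-1/2}^{1/2}e^{\mathrm i(st+\theta w(t))}\,dt
 =\int_{-1/2}^{1/2}\cos(st+\theta w(t))\,dt
\]
is real, and $0<I(0)\le1$. For $\theta\in[0,1]$ we have
$\sin(st)\sin(\theta w(t))\ge0$, so
\[
 I(0)-I(\theta)\ge\int_{-1/2}^{1/2}\cos(st)\bigl(1-\cos(\theta w(t))\bigr)\,dt
 \ge\frac12\cdot\frac{\theta^2}{4}\cdot\frac1{48}=\frac{\theta^2}{384}.
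\]
By the intermediate value theorem, there is $\theta\in[0,20\sqrt{\delta_j}]$
with $I(\theta)=(1-\delta_j)I(0)$. Put
$\vartheta_j:=\vartheta_{j-1}+\theta w$ on the cell. Then $\gamma_j$ and
$\gamma_{j-1}$ have the same increment over the cell. Moreover,
$\sigma_j\le\sigma_{j-1}/4+5\sqrt{\delta_j}$. Hence $\sigma_j\le1$ and
$\sigma_j\to0$.

We have
$|\gamma_j'-\gamma_{j-1}'|\le\Lambda_j(5\sqrt{\delta_j}+\delta_j)
\le6\Lambda_j\sqrt{\delta_j}$.
The two curves agree at the endpoints of the $(j-1)$-cells, so
\[
 \|\gamma_j-\gamma_{j-1}\|_\infty\le24\sqrt{\delta_j}\,\Lambda_j4^{-j}.
\]
Since $\Lambda_j\le2\Lambda_{j-1}$, the curves converge uniformly to a curve
$\gamma$ with $\|\gamma-\gamma_j\|_\infty=o(\Lambda_j4^{-j})$. If
$4^{-j-1}<|x-y|\le4^{-j}$, then $\vartheta_j$ varies by at most $\sigma_j$
between $x$ and $y$. Therefore, uniformly in such $x,y$,
\[
 |\gamma(x)-\gamma(y)|=(1+o(1))\Lambda_j|x-y|\qquad(j\to\infty).
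\]
Finally, $n:=\lfloor|x-y|^{-2}\rfloor$ lies between $16^j$ and $16^{j+1}$, so
$\Lambda_j|x-y|\sim\ell_n/\sqrt n\sim\psi(|x-y|)$. This proves \eqref{chord}.

\emph{Case (iii).} The measure $\psi(1/s)^2\,ds/s$ on $[1,\infty)$ is finite
by \eqref{potter}. Its complex $L^2$ space is isometric to $\cW$. Put
\[
 c_\alpha:=\int_0^\infty2(1-\cos t)\,t^{-1-4\alpha}\,dt ,
\]
which is finite because $0<4\alpha<2$. Let $\gamma(x)$ be the function
$s\mapsto c_\alpha^{-1/2}e^{\mathrm ixs}$. For $h=|x-y|>0$,
\[
 \frac{\|\gamma(x)-\gamma(y)\|^2}{\psi(h)^2}
 =\frac1{c_\alpha}\int_h^\infty2(1-\cos t)
 \Bigl(\frac{\psi(h/t)}{\psi(h)}\Bigr)^2\frac{dt}{t}.
\]
The right side tends to $1$ as $h\to0$ by dominated convergence, using
\eqref{potter} with $\eta<\min(2\alpha,1-2\alpha)$. This proves \eqref{chord}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$.
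\emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{Beran} R.~Beran. Diagnosing bootstrap success.
\emph{Ann. Inst. Statist. Math.} 49 (1997), 1--24.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{CSV} A.~Christmann, M.~Salibi\'an-Barrera and S.~Van Aelst. On the
stability of bootstrap estimators. arXiv:1111.1876, 2011.

\bibitem{ChristmannZhou} A.~Christmann and D.-X. Zhou. On the robustness of
regularized pairwise learning methods based on kernels. arXiv:1510.03267,
2015.

\bibitem{Cuevas} A.~Cuevas. Qualitative robustness in abstract inference.
\emph{J. Statist. Plann. Inference} 18 (1988), 277--289.

\bibitem{CuevasRomo} A.~Cuevas and J.~Romo. On robustness properties of
bootstrap approximations. \emph{J. Statist. Plann. Inference} 37 (1993),
181--191.

\bibitem{DavidToro} G.~David and T.~Toro. Reifenberg flat metric spaces,
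snowballs, and embeddings. \emph{Math. Ann.} 315 (1999), 641--710.

\bibitem{DonohoLiu} D.~L. Donoho and R.~C. Liu. Geometrizing rates of
convergence, II. \emph{Ann. Statist.} 19 (1991), 633--667.

\bibitem{DGZ} R.~M. Dudley, E.~Gin\'e and J.~Zinn. Uniform and universal
Glivenko--Cantelli classes. \emph{J. Theoret. Probab.} 4 (1991), 485--510.

\bibitem{Duembgen} L.~D\"umbgen. On nondifferentiable functions and the
bootstrap. \emph{Probab. Theory Related Fields} 95 (1993), 125--140.

\bibitem{Efron} B.~Efron. Bootstrap methods: another look at the jackknife.
\emph{Ann. Statist.} 7 (1979), 1--26.

\bibitem{FangSantos} Z.~Fang and A.~Santos. Inference on directionally
differentiable functions. \emph{Rev. Econ. Stud.} 86 (2019), 377--412.

\bibitem{Hampel} F.~R. Hampel. A general qualitative definition of robustness.
\emph{Ann. Math. Statist.} 42 (1971), 1887--1896.

\bibitem{KP} B.~Kirchheim and D.~Preiss. Uniformly distributed measures in
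Euclidean spaces. \emph{Math. Scand.} 90 (2002), 152--160.

\bibitem{Kuiper} N.~H. Kuiper. On $C^1$-isometric imbeddings, I.
\emph{Indag. Math.} 17 (1955), 545--556.

\bibitem{LeCam} L.~Le Cam. Convergence of estimates under dimensionality
restrictions. \emph{Ann. Statist.} 1 (1973), 38--53.

\bibitem{LRW} E.~Le Donne, T.~Rajala and E.~Walsberg. Isometric embeddings of
snowflakes into finite-dimensional Banach spaces. arXiv:1609.03377, 2016.

\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, 2001.

\bibitem{vNS} J.~von Neumann and I.~J. Schoenberg. Fourier integrals and metric
geometry. \emph{Trans. Amer. Math. Soc.} 50 (1941), 226--251.

\bibitem{Pf99} J.~Pfanzagl. On rates and limit distributions.
\emph{Ann. Inst. Statist. Math.} 51 (1999), 755--778.

\bibitem{Pf00} J.~Pfanzagl. On local uniformity for estimators and confidence
limits. \emph{J. Statist. Plann. Inference} 84 (2000), 27--53.

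\bibitem{PvZ} H.~Putter and W.~R. van Zwet. Resampling: consistency of
substitution estimators. \emph{Ann. Statist.} 24 (1996), 2297--2318.

\bibitem{Strohriegl} K.~Strohriegl. Qualitative robustness for bootstrap
approximations. arXiv:1702.05933, 2017.

\end{thebibliography}

\end{document}
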